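# All-or-Nothing Identification of Lagged Responses from Targeted Covariance Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment that may change its targets' error variances and correlations leaves two candidate responses for one target, and a continuum for several. We ask what it identifies in a time series whose effects may act at any lag. For $2\le k<p/2$ targets among $p$ variables and a generic serially dependent change, the answer depends on an observable sign. If the targets' spectral density rises in every direction at every frequency, or falls in the same sense, one experiment identifies their entire lagged response. Otherwise each response coefficient, at each lag, takes every real value among stable acyclic models with the same two spectra. We also give an exact criterion for all regular experiments with several targets. The main tool is an interpolation theorem for stable matrices that preserve an indefinite, frequency-dependent Hermitian form. On a finite horizon, only their determinant is restricted.

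## 1 Introduction

Li [1] studies experiments that hold fixed only the error covariance of the untargeted variables. A single-target experiment leaves two possible responses, and acyclicity selects among the responses of different targets. With $k$ targets in one experiment, the two possibilities become an orthogonal group of dimension $k(k-1)/2$.

That model is static, although the measurements in [1] include sequential and autoregressive acquisitions. We ask what the same experiment identifies when lags are unrestricted. Each frequency, taken alone, now leaves a $k^2$-dimensional family of responses. Different frequencies are linked by the requirement that effects are stable and do not precede their causes.

There are three main results. First, when the change in the targets' spectrum is indefinite at some frequency, its matrix constraint reduces on every finite horizon to a scalar determinant inequality. Second, this reduction yields a necessary and sufficient condition for identification. Third, a generic experiment on fewer than half of the variables identifies either the whole response or none of its individual coefficients.

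The identified case also gives recovery of a whole network and a convex confidence set. Closed-form examples illustrate each branch of the criterion.

## 2 Model and related work

Let $z$ be the lag operator, $\mathbb D$ the open unit disc, $\mathbb T$ the unit circle and $m$ its uniform probability measure. Put $\mathbb F=\mathbb R(z)$. The *stable* filters form the principal ideal domain $\mathcal R\subset\mathbb F$ of functions without poles in $\overline{\mathbb D}$. Write $M^*(z)=M(1/z)^\top$, which is the conjugate transpose on $\mathbb T$.

Consider $X=B(z)X+\epsilon$, where $B\in\mathcal R^{p\times p}$ has zero diagonal. Put $W=I-B$ and $A=W^{-1}$. We assume that the principal minors of $W$ have no zeros in $\overline{\mathbb D}$, so the system stays stable when variables are clamped. Every $B$ with acyclic support qualifies.

The errors are stationary, with arbitrary rational positive-definite spectral densities $\Omega_0$ in the control and $\Omega_1$ in the experiment. We observe $\Sigma_g=A\Omega_gA^*$ and put $S=\Sigma_1-\Sigma_0$. The experiment has a known target set $T$, of size $k\ge2$, with complement $U$. It satisfies

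$$[WSW^*]_{UU}=0. \tag{1}$$

The *response* $a=-W_{UU}^{-1}W_{UT}$ is the effect on $X_U$ of setting the path of $X_T$. In block order $(T,U)$, define

$$R_S(b)=[-b,\ I]\,S\,[-b,\ I]^*,\qquad \mathcal C=\{b\in\mathcal R^{(p-k)\times k}:R_S(b)=0\}.$$

Since $W_{U,:}=W_{UU}[-a,\ I]$, equation (1) says that $a\in\mathcal C$. Conversely, given $b\in\mathcal C$, take $B'_{UT}=b$, all other blocks zero, and error spectra $W'\Sigma_gW'^*$. This acyclic model satisfies (1) and reproduces both spectra. Thus $\mathcal C$ is the identified set, with or without acyclicity.

Put $C=S_{TT}$ and $D=S_{UT}-aC$. The matrix $C$ is the observed change in the targets' spectrum, and $D$ is the change in confounding. Expansion gives

$$R_S(a+E)=ECE^*-ED^*-DE^*. \tag{2}$$

An experiment is *regular* if $D$ has rank $k$ throughout $\mathbb T$ and the zeros of $\det C$ on $\mathbb T$ are simple. A regular experiment is *definite* if $C\succ0$ throughout $\mathbb T$ or $C\prec0$ throughout $\mathbb T$. Otherwise it is *mixed*. At a simple zero, exactly one eigenvalue vanishes, and it changes sign. A mixed $C$ is therefore nonsingular and indefinite on some arc, and is nowhere the zero matrix.

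Identification through heteroskedasticity, backShift and Causal Dantzig restrict how error cross-moments change [2–4]. Equation (1) leaves all cross-moments involving a target free. For confounded time series, Thams et al. use instrument processes [5], and Reiter et al. use a known process graph [6]. Neither is assumed here. Ambiguity through Blaschke factors is familiar from nonfundamental moving averages [7].

The definite case is close to the Nehari problem. Its scalar form is the Riemann–Hilbert problem with circular target curves, where a winding number decides uniqueness [8, 9]. Wiener–Hopf indices play that role for unitary-valued functions [10]. Theorem 2(a) adapts this classical theory.

The main contribution is the mixed case. Interpolation with a constant indefinite form is treated in [11], whereas our form may change signature along the circle. To our knowledge, Theorems 1, 2(b) and 3 are new. The reduction to elementary matrices in Appendix B is borrowed from strong approximation for $SL_k$ [12].

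**Table 1. Results and their scope.**

| Claim | Setting | Location |
|---|---|---|
| Only a determinant restricts finite horizons | Mixed experiments | Theorem 1 |
| Exact identification criterion | Regular experiments | Theorem 2 |
| Whole response or no coefficient | Generic change, $k<p/2$ | Theorem 3 |
| Unique lagged network | Separating target sets | Corollary 1 |
| Convex confidence set | Identified definite experiments | Proposition 2 |

## 3 Response factors and stable compatibility

All experiments in this section are regular.

### 3.1 Candidates as form-preserving matrices

Rational Wiener–Hopf factorization (Appendix A.1) gives

$$D=VD_0,\qquad D_0=\operatorname{diag}(z^{-\kappa_1},\dots,z^{-\kappa_k})\,Q^*,\qquad \kappa_1\le\dots\le\kappa_k. \tag{3}$$

Here $Q\in GL_k(\mathcal R)$, and $V$ consists of the first $k$ columns of some $\widetilde V\in GL_{p-k}(\mathcal R)$. Informally, the integers $\kappa_i$ measure how far the off-target errors lead the targets in the changed covariances. Put $G=CD_0^{-1}$. Call $\Theta\in\mathbb F^{k\times k}$ *$C$-unitary* if $\Theta^*C\Theta=C$.

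**Proposition 1. Complete lagged candidates.** The elements of $\mathcal C$ are exactly the filters $a+V\Phi$ for which $\Phi\in\mathcal R^{k\times k}$ and $\Theta=I-D_0^{-1}\Phi C$ is $C$-unitary. Each has $|\det(I-\Phi G)|=1$ on $\mathbb T$.

*Proof.* By (2), a candidate $a+E$ satisfies

$$(E-DC^{-1})\,C\,(E-DC^{-1})^*=DC^{-1}D^*.$$

The right side has rank $k$, so $E=DK$ for some $K\in\mathbb F^{k\times k}$. Equation (2) then vanishes exactly when

$$K+K^*=KCK^*. \tag{4}$$

With $\Theta=I-KC$, this reads $\Theta C^{-1}\Theta^*=C^{-1}$, which is $C$-unitarity. The filter $E$ is stable exactly when $\Phi=D_0K$ is stable. Finally, $\Theta$ is similar to $I-\Phi G$. ∎

For constant matrices and one target, the same calculation gives $\Theta=\pm1$. These are the two candidates of [1].

### 3.2 Finite horizons in mixed experiments

**Theorem 1. Only the determinant is restricted.** Suppose the experiment is mixed. Let $\Phi_0\in\mathcal R^{k\times k}$ satisfy

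$$|\det(I-\Phi_0G)|<1\quad\text{on }\mathbb T. \tag{5}$$

For every $n$, some element of $\mathcal C$ agrees exactly with $a+V\Phi_0$ at lags $0,\dots,n$.

The identified set of the first $n+1$ lags thus lies between the sets given by the strict and weak forms of (5).

Appendix B gives the proof. It interpolates with skew matrices that have poles on $\mathbb T$, and then moves those poles out of the disc by a Cayley transform. A dual obstruction to the interpolation must be a Hermitian form with the same signs as $C$. Indefiniteness forces that form to be a scalar multiple of $C$. Hence only a trace is constrained before the transform, and only a determinant after it.

### 3.3 The exact criterion

Write the Smith–McMillan form over $\mathcal R$ as

$$G=L_1\operatorname{diag}(\varphi_i/\psi_i)L_2,\qquad L_1,L_2\in GL_k(\mathcal R).$$

The monic polynomials $\varphi_i,\psi_i$ have roots in $\overline{\mathbb D}$. They satisfy $\gcd(\varphi_i,\psi_i)=1$, $\varphi_i\mid\varphi_{i+1}$ and $\psi_{i+1}\mid\psi_i$. Put

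$$\psi=\prod_i\psi_i,\qquad \gamma=\varphi_1/\psi,\qquad Z=\deg\varphi_1,\qquad P=\deg\psi.$$

Thus $Z$ counts the zeros common to all entries of $G$, and $P$ counts its poles, in the disc. Neither occurs on $\mathbb T$, so $\gamma^*$ is $z^{P-Z}$ times a unit of $\mathcal R$. Every minor of $G$ lies in $\gamma\mathcal R$. A known identity from stabilization theory [13], proved again in Appendix A.2, states that

$$\{\det(I-\Phi G):\Phi\in\mathcal R^{k\times k}\}=1+\gamma\mathcal R. \tag{6}$$

**Theorem 2. Exact identification.**

(a) A definite experiment has $\mathcal C=\{a\}$ if and only if $\kappa_1\ge1$.

(b) A mixed experiment has $\mathcal C=\{a\}$ if and only if $Z>P$, $\kappa_1\ge0$ and $\kappa_2\ge1$.

In every other regular experiment, $\mathcal C$ is uncountable.

We use the Herglotz transform $\mathcal H\nu=\int\eta_\zeta\,d\nu(\zeta)$, where $\eta_\zeta(z)=(\zeta+z)/(\zeta-z)$. The kernel has positive real part in $\mathbb D$ and is imaginary on $\mathbb T$.

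*Proof of (a).* Replacing $S$ by $-S$ if needed, assume $C\succ0$. Suppose $\kappa_1\ge1$, and put $\Pi=\widetilde V^{-*}\widetilde V^{-1}\succ0$. Then

$$D^*\Pi=Q\operatorname{diag}(z^{\kappa_i})[I,\ 0]\widetilde V^{-1}$$

is stable and vanishes at zero. For stable $E$, the linear terms of (2) therefore integrate to zero:

$$\int\operatorname{tr}\{\Pi R_S(a+E)\}\,dm=\int\operatorname{tr}(\Pi ECE^*)\,dm. \tag{7}$$

The right side is positive unless $E=0$.

Suppose $\kappa_1\le0$, and put $\lambda=(Q^{-1}CQ^{-*})_{11}>0$. For $r>0$, let $F_r=\mathcal H(\lambda\,dm)+r\eta_1$. Its real part is at least $\min\lambda$ in the disc and equals $\lambda$ on $\mathbb T\setminus\{1\}$. Hence $f=2z^{-\kappa_1}/F_r$ is stable and satisfies $\lambda|f|^2=2\operatorname{Re}(z^{\kappa_1}f)$. By (2), each $r$ gives a different candidate $a+fVe_1e_1^\top Q^{-1}$. ∎

*Proof of (b).* Suppose $Z\le P$. Then $\gamma^*\in\mathcal R$, so (6) supplies $\Phi_0$ with $\det(I-\Phi_0G)=1-r\gamma\gamma^*$. For small $r>0$ this satisfies (5), as do its small constant perturbations. Theorem 1 gives uncountably many candidates.

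Now suppose $Z>P$. The function $t=1/(\gamma\gamma^*)$ is positive on $\mathbb T$, and $t\gamma\in z\mathcal R$. For $f\in\gamma\mathcal R$, the product $tf$ has only positive Fourier frequencies. Consequently

$$\int tf\,dm=0,\qquad\text{and}\qquad f=0\ \text{ if also }f^*\in\gamma\mathcal R. \tag{8}$$

Call $K$ *admissible* if $\Phi=D_0K$ is stable. We claim that (4) has a nonzero admissible solution exactly when $K+K^*=0$ has one.

Let $K\ne0$ be an admissible solution of either equation, and put $N=KC$. Write $\sigma_j$ for the sum of the principal $j\times j$ minors. Since $N$ is similar to $\Phi G$, Cauchy–Binet gives $\sigma_j(N)\in\gamma\mathcal R$ for $j\ge1$. We first show that $N$ is nilpotent. Write $N^\sharp=C^{-1}N^*C$.

If $K+K^*=0$, then $N^\sharp=-N$ and $\sigma_j(N)^*=(-1)^j\sigma_j(N)$. All these functions vanish by (8).

If (4) holds, then $\theta=\det(I-N)$ has modulus one on $\mathbb T$. By (8), $\int t\operatorname{Re}(1-\theta)\,dm=0$, so $\theta=1$. For $\Theta=I-N$, the matrices $\Theta^*$ and $\Theta^{-1}$ are similar, which gives $\sigma_j(\Theta)^*=\sigma_{k-j}(\Theta)$. Applying (8) to $\sigma_j(\Theta)-\binom kj$ shows that $\Theta$ is unipotent. In this case $N^\sharp=-N(I-N)^{-1}$.

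In either case choose $d\ge1$ with $N^d\ne0=N^{d+1}$. Then $(N^d)^\sharp=(-1)^dN^d$. Put

$$\omega=(z-z^{-1})t,\qquad K_1=\omega^{d-1}N^dC^{-1}.$$

Since $\omega^*=-\omega$, we have $K_1^*=-K_1$ and $K_1CK_1^*=0$. Moreover $D_0K_1=(\omega\Phi G)^{d-1}\Phi$ is stable, because $\omega\gamma\in\mathcal R$. Every real multiple of $K_1$ is therefore an admissible solution of both equations. This proves the claim and the uncountability.

It remains to solve the linear equation. With $Y=\Phi Q\operatorname{diag}(z^{\kappa_i})$, it reads $Y+Y^*=0$, subject to $Y_{ij}\in z^{\kappa_j}\mathcal R$. Thus $Y_{ij}$ has Fourier support in $[\kappa_j,-\kappa_i]$. An off-diagonal solution exists exactly when $\kappa_i+\kappa_j\le0$. A diagonal solution has real, odd Fourier coefficients, and exists exactly when $\kappa_i<0$. There is no nonzero solution precisely when $\kappa_1\ge0$ and $\kappa_2\ge1$. ∎

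## 4 A unique response or unrestricted coefficients

Fix $B$, $\Omega_0$ and $q\ge1$. Let the error change $\Delta=\Omega_1-\Omega_0$ range over

$$\Delta=\sum_{|h|\le q}\Delta_hz^h,\qquad \Delta_{-h}=\Delta_h^\top,\qquad \Delta_{UU}=0,\qquad \Omega_0+\Delta\succ0.$$

The analyst does not know $q$, and competing models need not have finite-lag changes.

**Theorem 3. All-or-nothing identification.** Let $2\le k<p/2$. For Lebesgue-almost every such $\Delta$, the experiment is regular and the following holds.

(a) If it is definite, then $\mathcal C=\{a\}$.

(b) If it is mixed, then for every $i\in U$, $j\in T$ and $h\ge0$, the lag-$h$ coefficient of $b_{ij}$ takes every real value as $b$ ranges over $\mathcal C$.

Both cases have positive measure. They occur near changes with $\Delta_{UT}=0$ and a small constant nonsingular $\Delta_{TT}$ of the relevant signature. In case (b), combinations $\ell a$ with $\ell D=0$ remain identified.

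*Proof.* Appendix C shows that almost every change is regular and has the following properties:

- all $\kappa_i$ equal $q$, and $Z=0$;
- $G^{-1}$ is holomorphic at zero;
- no row of $V(0)$ vanishes.

Part (a) follows from Theorem 2.

For (b), take $\Phi_0$ satisfying (5), as in the proof of Theorem 2. After a small constant perturbation, $G_1=(G^{-1}-\Phi_0)^{-1}$ is holomorphic and invertible at zero. Choose $l\ne j$ and $x\in\mathbb R^k$ with $(V(0)x)_i\ne0$ and $(G_1(0)x)_l\ne0$. Let $\pi_0$ be a common denominator of $G_1$ with $\pi_0(0)\ne0$, and put

$$y=\pi_0\{(G_1x)_l\,e_j-(G_1x)_j\,e_l\},\qquad \Phi_r=\Phi_0+rz^hxy^\top.$$

Since $y^\top G_1x=0$, the matrix determinant lemma gives $\det(I-\Phi_rG)=\det(I-\Phi_0G)$ for every real $r$. The lag-$h$ coefficient of $(V\Phi_r)_{ij}$ is affine in $r$, with slope $(V(0)x)_i\,y_j(0)\ne0$. Theorem 1 realizes each of its values in $\mathcal C$. ∎

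The pair condition of Hyttinen, Eberhardt and Hoyer [14] turns identified responses into an identified network.

**Corollary 1. Complete lagged network.** Suppose each of several experiments identifies its response. Suppose also that, for all $i\ne j$, one of them targets $j$ and not $i$. Then $B$ is identified, even among feedback models.

*Proof.* A compatible $W'$ has $W'_{U,:}=W'_{UU}[-a,\ I]$ in each experiment, so $(W'A)_{UT}=0$. Hence $W'A$ is diagonal. The unit diagonals of $W$ and $W'$ force $W'=W$. ∎

For $p=3^n$ with $n\ge2$, target the $3n$ level sets of the ternary digits of the variable labels. By Theorem 3, these $3\log_3p$ experiments determine every edge filter when their changes are generic and definite.

## 5 Confidence sets without a lag bound

Let $\widehat S$ be a Hermitian spectral estimate with $\sup_{\mathbb T}\|\widehat S-S\|\le\delta$ on an event of probability $1-\alpha$. Write $\|E\|_2^2$ for the sum of squares of all coefficients of $E$.

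**Proposition 2. Convex confidence set.** Suppose the experiment is regular, $C\succ0$ and $\kappa_1\ge1$. On that event,

$$\widehat{\mathcal C}=\{b\text{ stable}:R_{\widehat S-\delta I}(b)\preceq0\text{ on }\mathbb T\}$$

contains $a$. For sufficiently small $\delta$, it is convex and its members satisfy $\|b-a\|_2^2\le c\delta$, where $c$ depends only on $S$.

*Proof.* Coverage follows from $\widehat S-\delta I\preceq S$. For small $\delta$, the target block of $\widehat S-\delta I$ is positive definite, which gives convexity. Every member has $R_S(b)\preceq2\delta(I+bb^*)$. Equation (7) then gives $\|b-a\|_2^2\le c_1\delta(1+\|b-a\|_2^2)$, and the last term can be absorbed. ∎

## 6 Exact examples

### 6.1 Two independent systems

Take $p=4$, $B=0$, $T=\{1,2\}$ and $\Omega_0=I$. Up to a common factor $1/10$, let $D=z^{-1}I$ and let $C$ be as in Table 2. Then $\kappa_1=\kappa_2=1$ and $G=zC$.

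**Table 2. Three experiments with the same confounding change.**

| $C$ | Type | $(Z,P)$ | Identified |
|---|---|---|---|
| $\operatorname{diag}(3+z+z^{-1},\,3)$ | Definite | $(0,0)$ | Yes |
| $\operatorname{diag}(3,\,-3)$ | Mixed | $(1,0)$ | Yes |
| $\operatorname{diag}(3+z+z^{-1},\,-3)$ | Mixed | $(0,0)$ | No |

In the last row, the all-ones matrix $E$ has $ECE^*=(z+z^{-1})E=ED^*+DE^*$. A system without any effects therefore has the same spectra as one in which both targets affect both outcomes. Reversing the sign of the second target's power change restores identification.

### 6.2 The shortcut can be delayed

The four-node family of [1, Theorem 2] has two compatible shortcut coefficients $s>0>s'$. They come from the two factors of the contrast $a_uv_u^\top+v_ua_u^\top$. Substitution shows that $\frac{1+\theta}2a_u+\frac{1-\theta}2v_u$ is also a compatible column whenever $\theta$ is stable and $|\theta|=1$ on $\mathbb T$.

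Taking $\theta=(r+z^n)/(1+rz^n)$ with $r=-(s+s')/(s-s')$ gives

$$B_{wu}(z)=\frac{-2ss'z^n}{(s-s')-(s+s')z^n}.$$

If the observations are successive measurements of one apparatus, the same data allow the shortcut to begin after any prescribed delay.

## 7 Discussion

Serial dependence can remove an ambiguity that no static analysis of the same experiment resolves. Generically, it does so exactly when the targets' spectrum moves in one direction. That condition can be checked without observing the outcomes. An experimenter can also enforce it by adding enough independent white noise to the targets, which increases $C$ and leaves $D$ unchanged.

The results concern second-order information, which is complete for centered Gaussian processes. Regularity requires $k\le p/2$, so larger target sets are not covered. The alternatives in Theorem 1 may have high order and poles close to the circle. Prior bounds on order or gain could therefore shrink the identified set.

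## Impact Statement

This paper is theoretical and uses no data. Its conclusions apply only where the off-target error spectrum is invariant and the structural filters are shared across regimes.

## Appendix A. Two algebraic facts

We use the standard Smith–McMillan form, row reduction and coprime matrix fractions [15].

### A.1 The factorization (3)

Take the Smith–McMillan form of $D$ over $\mathbb R[z]$. Its diagonal entries have no zeros or poles on $\mathbb T$. Absorb their factors with roots outside the disc into the left matrix. This gives $D=VM/\pi$, where $V$ extends to an element of $GL_{p-k}(\mathcal R)$, $M$ is a square polynomial matrix, and $\pi$ and $\det M$ have all their roots in $\mathbb D$.

Row-reduce $M$, absorbing the unimodular factor into $V$, and let $d_i$ be its row degrees. Put $\kappa_i=\deg\pi-d_i$. Then $Q^*=\operatorname{diag}(z^{\kappa_i})M/\pi$ is holomorphic and invertible on $|z|\ge1$, including infinity. Hence $Q\in GL_k(\mathcal R)$. A permutation orders the indices.

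### A.2 The determinant range (6)

Cauchy–Binet gives the inclusion in $1+\gamma\mathcal R$. Conversely,

$$\psi\det(I-\Phi G)=\det\{\operatorname{diag}(\psi_i)-L_2\Phi L_1\operatorname{diag}(\varphi_i)\}.$$

The columns on the right range independently over $\psi_ie_i+\varphi_i\mathcal R^k$. For $i\ge2$, choose column $\psi_ie_i+\varphi_ie_{i-1}$. The cofactors of the first column are then

$$\pm\varphi_2\cdots\varphi_j\,\psi_{j+1}\cdots\psi_k,\qquad 1\le j\le k.$$

At any point, the vanishing $\psi_i$ form an initial segment and the vanishing $\varphi_i$ form a disjoint final segment. The cofactors thus have no common zero and generate $\mathcal R$. Varying the first column gives every determinant in $\psi+\varphi_1\mathcal R$.

## Appendix B. Interpolation with an indefinite form

Throughout this appendix the experiment is mixed.

### B.1 Congruences and moments

A *modulus* is a nonzero real polynomial $\pi$ with $\pi(0)=0$ and all roots in $\mathbb D$. Write $M\equiv M'\pmod\pi$ if $(M-M')/\pi$ has no pole in $\mathbb D$. A congruence modulo a suitable multiple of $\pi$ remains valid modulo $\pi$ after multiplication by given rational matrices. We call this *enlarging the modulus*.

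A $C$-unitary $\Theta=I-KC$ is *tame* if $K$ has no pole on $\mathbb T$. Products of tame matrices are tame, since the product has $K=K_1+K_2-K_1CK_2$.

Call $M\in\mathbb F^{k\times k}$ *attainable* if, for every modulus, it is congruent to a tame $C$-unitary matrix. Attainable matrices are closed under products, by enlarging the modulus in

$$\Theta_1\Theta_2-M_1M_2=(\Theta_1-M_1)(\Theta_2-M_2)+(\Theta_1-M_1)M_2+M_1(\Theta_2-M_2).$$

Let $\mathcal T_\pi$ be the complex span of the functions $\zeta\mapsto\partial_z^j\eta_\zeta(\alpha)$, where $\alpha$ is a root of $\pi$ and $j$ is less than its multiplicity. Measures with equal integrals on $\mathcal T_\pi$ have congruent Herglotz transforms. Since $\eta_\zeta(z)=1+2z/(\zeta-z)$, each $g\in\mathcal T_\pi$ is rational and bounded on $|\zeta|\ge1$, and $\pi(\zeta)g(\zeta)/\zeta$ is a polynomial.

We use the following form of finite-dimensional separation.

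**(S)** Let $\Lambda$ and a family $(\ell_y)$ be linear functionals on a finite-dimensional real space. Suppose $\Lambda(\Pi)>0$ whenever $\Pi\ne0$ and all $\ell_y(\Pi)\ge0$. Then $\Lambda$ is a nonnegative combination of finitely many $\ell_y$, and remains one after small perturbations of those functionals.

Indeed, the supporting hyperplane theorem places $\Lambda$ in the interior of the generated cone. It then suffices to represent the vertices of a small simplex around $\Lambda$.

### B.2 Skew interpolants

**Lemma 1.** Let $Y_0\in\mathbb F^{k\times k}$, and suppose $\operatorname{tr}(Y_0C)$ is a positive constant. For every modulus $\pi$, there is $Y=-Y^*\in\mathbb F^{k\times k}$ with $Y\equiv Y_0\pmod\pi$ such that, at each pole $\zeta\in\mathbb T$,

$$Y=\varepsilon\,xx^*\eta_\zeta+O(1),\qquad x\in\mathbb C^k,\quad \varepsilon=\pm1,\quad \varepsilon\,x^*C(\zeta)x>0. \tag{9}$$

*Proof.* Let $J$ be the sum of the principal parts of $Y_0$ in $\mathbb D$. The matrix $Y_0-J+J^*$ is holomorphic in $\mathbb D$, so it is congruent to a real polynomial matrix $Y_1$. Then $Y_2=Y_1+J-J^*$ is congruent to $Y_0$ and has no pole on $\mathbb T$. Put $\Xi=(Y_1+Y_1^*)/2$.

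Let $\mathcal P$ be the real span of the functions $gH+\bar gH^*$ on $\mathbb T$, for $g\in\mathcal T_\pi$ and $H\in\mathbb C^{k\times k}$. Every $\Pi\in\mathcal P$ extends to a rational matrix for which $\pi\Pi/z$ has no pole in $\overline{\mathbb D}$. Define

$$\Lambda(\Pi)=\int\operatorname{tr}(\Pi\Xi)\,dm=\operatorname{Re}\int\operatorname{tr}(\Pi Y_2)\,dm.$$

For $x^*C(\zeta)x\ne0$, define also

$$\ell_{\zeta,x}(\Pi)=\operatorname{sgn}\{x^*C(\zeta)x\}\;x^*\Pi(\zeta)x.$$

To verify the hypothesis of (S), suppose $\Pi\ne0$ and all $\ell_{\zeta,x}(\Pi)\ge0$. Take $\zeta$ where $C$ is nonsingular and indefinite, and choose coordinates with $C(\zeta)=\operatorname{diag}(I,-I)$. Each null vector of this form is a limit of both positive and negative vectors, so it is null for $\Pi(\zeta)$. Testing $(x_1,e^{i\phi}x_2)$, for all unit $x_1,x_2$ and real $\phi$, shows that $\Pi(\zeta)$ is a real multiple of $C(\zeta)$.

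This holds on an arc, so $\Pi=tC$ for a nonzero rational function $t$. Since $C$ never vanishes on $\mathbb T$, the function $t$ has no pole there. The sign conditions give $t\ge0$.

The matrix $\Pi(Y_2-Y_0)/z$ is holomorphic in $\mathbb D$. The residue theorem therefore gives

$$\int\operatorname{tr}(\Pi Y_2)\,dm=\sum_{\mathbb D}\operatorname{Res}\frac{\operatorname{tr}(\Pi Y_0)}{z}=\operatorname{tr}(Y_0C)\int t\,dm>0.$$

So (S) applies. It yields a measure $\nu=\sum_i\varepsilon_ix_ix_i^*\delta_{\zeta_i}$, with the signs in (9), that has the same integrals on $\mathcal T_\pi$ as $\Xi\,dm$. By the perturbation clause, we may take all the points $\zeta_i,\bar\zeta_i$ distinct. Average $\nu$ with its conjugate $\sum_i\varepsilon_i\bar x_i\bar x_i^*\delta_{\bar\zeta_i}$. This preserves the signs and the congruence $\mathcal H\nu\equiv\mathcal H(\Xi\,dm)$, and gives $\mathcal H\nu$ real coefficients.

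Finally, $Y_1-\mathcal H(\Xi\,dm)$ is a constant real skew matrix $J_0$. Take $Y=\mathcal H\nu+J_0+J-J^*$. ∎

### B.3 Matrices of determinant one

**Lemma 2.** If $M\in SL_k(\mathbb F)$ and $0<\rho<1$, then $\rho M$ is attainable.

*Proof.* Elementary matrices generate $SL_k(\mathbb F)$, and $\rho$ can be split among the factors. It therefore suffices to treat $M=L(I+N_0)L^{-1}$, where $N_0=e_ie_j^\top$, $i\ne j$, and $L\in GL_k(\mathbb F)$ is diagonal.

Fix a modulus $\pi$ and $\lambda\ge0$. Apply Lemma 1, with an enlarged modulus, to $Y_0=L(I-\lambda N_0)L^{-1}C^{-1}$. This gives

$$L^{-1}YCL\equiv I-\lambda N_0\pmod\pi.$$

For small $\tau>0$, consider the $C$-unitary matrix

$$\Theta_\tau=(I-\tau YC)(I+\tau YC)^{-1}.$$

Let $f=\sum|x^*C(\zeta)x|\,\eta_\zeta$, summed over the poles in (9). Each $\sigma_j(YC)$ is holomorphic in $\mathbb D$, by similarity. Its poles on $\mathbb T$ are at most simple, because the residues of $YC$ have rank one. Thus, uniformly on $\overline{\mathbb D}$,

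$$\sigma_1(YC)=f+O(1),\qquad \sigma_j(YC)=O(1+|f|).$$

Since $\operatorname{Re}f\ge0$, we have $|1+\tau f|\ge\max(1,\tau|f|)$. It follows that

$$\det(I+\tau YC)=(1+\tau f)\{1+O(\tau)\}.$$

For small $\tau$, this determinant has no zero in $\overline{\mathbb D}$ and has a simple pole at each point in (9).

Now $(I-\Theta_\tau)C^{-1}=2\tau(I+\tau YC)^{-1}Y$. The numerators in Cramer's rule are minors of $[I+\tau YC,\ Y]$. This matrix has rank-one residues on $\mathbb T$, so those minors have at most simple poles, which the denominator cancels. Hence $\Theta_\tau$ is tame. Moreover $L^{-1}\Theta_\tau L$ is holomorphic in $\mathbb D$, and

$$L^{-1}\Theta_\tau L\equiv\frac{1-\tau}{1+\tau}\Big(I+\frac{2\tau\lambda}{1-\tau^2}N_0\Big)\pmod\pi. \tag{10}$$

Congruences between holomorphic matrices can be multiplied without changing the modulus. Choose $\lambda>0$ with $e^{-1/\lambda}>\rho$. For large $n$, choose $\tau>0$ with $2n\tau\lambda=1-\tau^2$. The $n$th power of the right side of (10) is $\rho_n(I+N_0)$, where $\rho_n\to e^{-1/\lambda}$. Fix a large $n$ with $\rho_n>\rho$.

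With $\lambda=0$, powers of (10) give every scalar in $(0,1)$, including $\rho/\rho_n$. The product is a tame $\Theta$ with $L^{-1}\Theta L\equiv\rho(I+N_0)\pmod\pi$. As $\pi$ was arbitrary, $\rho M$ is attainable. ∎

### B.4 Matching the determinant

**Lemma 3.** Let $\vartheta\in\mathbb F$ satisfy $|\vartheta|<1$ on $\mathbb T$. For every modulus, some tame $C$-unitary $\Theta_0$ has $\det\Theta_0\equiv\vartheta$.

*Proof.* We first choose $x=x_0+x_1z$, with $x_0,x_1\in\mathbb R^k$, so that $c_x=x^*Cx$ has only simple, nonreal zeros on $\mathbb T$. Almost every $x$ has $c_x(\pm1)\ne0$ and $C(\zeta)x(\zeta)\ne0$ at the zeros of $\det C$ on $\mathbb T$. For nonreal $\zeta$, the map $(x_0,x_1)\mapsto x(\zeta)$ is a real isomorphism onto $\mathbb C^k$. On that open set of $x$, the value $c_x(\zeta)$ therefore has nonzero derivative in $x$. Parametric transversality supplies the required $x$. Let $\mathcal B$ be the zero set of $c_x$ on $\mathbb T$.

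Choose a real finite Blaschke product $\beta$ with $\chi=\beta\vartheta\in\mathcal R$. After multiplying it by a suitable factor $(z-r)/(1-rz)$, we have $\beta\ne1$ on $\mathcal B$. The function $F_0=(1+\chi)/(1-\chi)$ has positive real part on $\overline{\mathbb D}$ and equals $\mathcal H(\operatorname{Re}F_0\,dm)$.

For a modulus $\pi$, consider the real space spanned by $\operatorname{Re}\mathcal T_\pi$ and the functions $g_\xi(\zeta)=\operatorname{Im}\eta_\zeta(\xi)$, $\xi\in\mathcal B$. Define $\Lambda$ on $\operatorname{Re}\mathcal T_\pi$ by integration against $\operatorname{Re}F_0\,dm$, and put

$$\Lambda(g_\xi)=\operatorname{Im}\frac{1+\beta(\xi)}{1-\beta(\xi)}.$$

The function $g_\xi$ has a simple pole at $\xi$, across which it changes sign. Hence $\Lambda$ is well defined, and a nonnegative function in this space has no $g_\xi$ component. So (S) applies to the evaluations on $\mathbb T\setminus\mathcal B$.

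Averaging the resulting atomic measure with its conjugate gives a real rational $F=\mathcal H\nu$. It satisfies $F\equiv F_0\pmod\pi$, and $F=(1+\beta)/(1-\beta)$ on $\mathcal B$. Consequently

$$\theta=\frac{F-1}{\beta(F+1)}$$

has modulus one on $\mathbb T$ and equals one on $\mathcal B$. Neither $F+1$ nor $F_0+1$ vanishes in $\mathbb D$, so enlarging the modulus gives $\theta\equiv\vartheta$.

The matrix $xx^*C/c_x$ is a $C$-selfadjoint projection of rank one. Therefore

$$\Theta_0=I-\frac{1-\theta}{c_x}\,xx^*C$$

is $C$-unitary with determinant $\theta$. It is tame because $1-\theta$ vanishes at the simple zeros of $c_x$. ∎

### B.5 Proof of Theorem 1

Put $M=I-D_0^{-1}\Phi_0C$. It has no pole on $\mathbb T$, and $|\det M|<1$ there. Fix a modulus $\pi$. Adding a small multiple of $\pi I$ preserves these properties and the congruence class, so we may assume that $\det M$ is not identically zero.

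Choose $\rho<1$ so that $\vartheta=\rho^{-k}\det M$ satisfies $|\vartheta|<1$ on $\mathbb T$. Lemma 3, with an enlarged modulus, gives $\Theta_0$ such that

$$M'=M\operatorname{diag}(\det\Theta_0/\vartheta,\,1,\dots,1)\equiv M\pmod\pi.$$

Since $\det M'=\rho^k\det\Theta_0$, we have $M'=\rho M_1\Theta_0$ with $M_1\in SL_k(\mathbb F)$. By Lemma 2, $M'$ is attainable. Hence some tame $C$-unitary $\Theta$ is congruent modulo $\pi$ to the original $M$.

Put $\Phi=D_0(I-\Theta)C^{-1}$. Tameness excludes poles on $\mathbb T$. For a sufficiently divisible $\pi$, the difference

$$\Phi-\Phi_0=D_0(M-\Theta)C^{-1}$$

is holomorphic in $\mathbb D$ and vanishes to order $n+1$ at zero. Thus $\Phi$ is stable. By Proposition 1, $a+V\Phi$ belongs to $\mathcal C$, and it has the prescribed lags. ∎

## Appendix C. Generic changes

Substituting $S=A\Delta A^*$ gives

$$D=W_{UU}^{-1}\Delta_{UT}A_{TT}^*,\qquad C=A_{TT}(\Delta_{TT}+\Gamma)A_{TT}^*,$$

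where $\Gamma$ is the sum of $A_{TT}^{-1}A_{TU}\Delta_{UT}$ and its adjoint. Both $W_{UU}$ and $A_{TT}$ are invertible over $\mathcal R$, since $\det A_{TT}=\det W_{UU}/\det W$.

**Indices.** Rank-deficient $(p-k)\times k$ complex matrices have codimension $p-2k+1\ge2$. The coefficients for which $z^q\Delta_{UT}$ loses rank at some $z\in\mathbb C$ therefore lie in a proper algebraic set. Outside it, (3) holds with

$$V=W_{UU}^{-1}z^q\Delta_{UT},\qquad Q=A_{TT},\qquad \kappa_i=q,\qquad G=A_{TT}\,z^q(\Delta_{TT}+\Gamma).$$

Almost surely, no row of $V(0)=W_{UU}(0)^{-1}(\Delta_{-q})_{UT}$ vanishes. We now fix $\Delta_{UT}$ and vary $\Delta_{TT}$. Fubini's theorem combines the exceptional sets.

**Simple zeros.** At a nonreal point of $\mathbb T$, evaluation of $\Delta_{TT}$ maps onto the Hermitian matrices, because $q\ge1$. By parametric transversality, almost every curve $\Delta_{TT}+\Gamma$ avoids the matrices of corank at least two and meets those of corank one transversally. It is also almost surely nonsingular at $\pm1$. Hence the zeros of $\det C$ on $\mathbb T$ are simple.

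**No common zero.** Almost surely, the $(1,1)$ entry of $z^q(\Delta_{TT}+\Gamma)$ has finitely many zeros. At each of them, the $(2,2)$ entry either has a pole or is a nonconstant affine function of its own free coefficients. It is almost surely nonzero there. Thus $Z=0$.

**The inverse at zero.** Write $z^q\Gamma=N_1N_2^{-1}$ with right-coprime polynomial matrices. Then

$$G^{-1}=N_2\,(N_1+z^q\Delta_{TT}N_2)^{-1}A_{TT}^{-1}.$$

Coprimeness makes $N_1(0)$ injective on $\ker N_2(0)$. Hence $N_1(0)+(\Delta_{-q})_{TT}N_2(0)$ is invertible for some value of the free matrix $(\Delta_{-q})_{TT}$, and therefore for almost every value. For those values, $G^{-1}$ is holomorphic at zero.
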